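\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_+^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
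\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\jet}[1]{[\![#1]\!]}

\begin{document}

\title[Fragility of the Arbitrage Function]{Fragility of the Arbitrage Function under Small Model Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a market of $n\ge2$ stocks with a smooth, positive-definite covariance structure, and a smooth direction of uncertainty that is nowhere proportional to it. We construct a smooth time change which alters the arbitrage function as little as we please on a given horizon, but after which arbitrarily small relative uncertainty in that direction removes all robust arbitrage. Thus \textsc{Wang}'s (2015) result on scalar uncertainty has no general extension to other directions, even an approximate one. When the market admits arbitrage, and both non-scalar uncertainty of size $\eps$ and a time change with values in $[\delta,1]$ are confined to a fixed compact set, the worst-case increase of the arbitrage function has exact order $\min\{1,\eps\log(1/\delta)\}$ for small $\delta$. We also find the critical rate of degeneracy for generalized volatility-stabilized markets, and give a two-stock market in which no least favorable model exists.
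\end{abstract}

\maketitle

\section{Introduction}

Take an equity market with $n\ge2$ stocks, whose capitalizations $\fX(t)$ move in $\Rp:=(0,\infty)^n$ and whose covariance matrix is known only to lie in a set $\cA(\fX(t))$. The {\it arbitrage function} $\fu(T,x)$ of \textsc{Fernholz \& Karatzas} \cite{FK11} is the least fraction of the initial market capitalization with which an investor can match the market at time $T$, whichever admissible model prevails. Robust arbitrage exists when $\fu(T,x)<1$. \textsc{Wang} \cite{W} gives conditions under which $\fu$ is a viscosity solution of
\begin{equation}\label{eq:HJB}
u_t=\sup_{a\in\cA(y)}\cL_au,\qquad u(0,\cdot)=1,\qquad
\cL_a:=\sum_{i,j}y_iy_ja_{ij}\Big(\frac{D^2_{ij}}2+\frac{D_i}{\|y\|_1}\Big).
\end{equation}

The strongest conclusion of \cite{W}, used in both of its examples, concerns {\it scalar} uncertainty. If $\cA(y)$ consists of multiples $r\,\ba(y)$, the smallest factor being $r=1$, then the model with covariance $\ba$ is least favorable and $\fu$ equals its arbitrage function $\fu_\ba$. Such uncertainty costs nothing, however large it is. We ask:

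\smallskip
{\it Does $\fu$ stay close to the arbitrage function of the reference model when the uncertainty is not scalar, but is very small relative to the covariance itself?}
\smallskip

In general it does not. Fix a smooth $\ba$ and a smooth direction $\bd$ nowhere proportional to it, such as the variance of one stock. Theorem \ref{thm:fragile} gives a smooth $g:\Rp\to(0,1]$ for which $\fu_{g\ba}$ is uniformly close to $\fu_\ba$ on a given horizon, while the sets $\{g(\ba+s\bd):0\le s\le\eps\}$ have $\fu\equiv1$ for {\it every} $\eps>0$. The uncertainty may even be required to vanish, at a rate prescribed in advance, near the boundary of $\Rp$ and at infinity.

We then measure the effect. Suppose that $\fu_\ba\not\equiv1$, that $g\ge\delta$ with $\delta$ small, and that the time change and the uncertainty are confined to a fixed compact set. By Theorems \ref{thm:lower} and \ref{thm:upper}, the supremum of $\fu(T,x)-\fu_{g\ba}(T,x)$ over such $g$ lies between two constant multiples of
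\[
\min\{1,\ \eps\log(1/\delta)\}.
\]
The lower bound needs only one non-scalar direction. The upper bound allows all directions at once, and all nonanticipative models.

\subsection{Preview}
Section \ref{sec:notation} describes the market, and Section \ref{sec:previous} collects known facts. Section \ref{sec:main} states the main results and compares them with earlier work. They are proved in Sections \ref{sec:fragile}--\ref{sec:upper}. Section \ref{sec:examples} determines how fast $g$ must degenerate to make a generalized volatility-stabilized market fragile. It also shows that non-scalar uncertainty may leave no least favorable model at all. Appendix \ref{app} proves an auxiliary lemma.

\section{Notation and Terminology}\label{sec:notation}

``Smooth'' means $C^\infty$, a prime on a vector or matrix denotes transposition, and $\mathbb S_+(n)$ is the set of symmetric positive-definite matrices. For $y\in\Rp$ we put $\|y\|_1=\sum_iy_i$ and $\mu=y/\|y\|_1$. We write $\xi=(\log y_1,\dots,\log y_n)'$, $\partial_i=y_iD_i=\partial/\partial\xi_i$ and $B_R=\{y:|\xi|<R\}$. The operator $\cL_a$ is defined for every symmetric $a$, is linear in $a$, and reads
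\[
\cL_a=\frac12\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_i\Big((a\mu)_i-\frac{a_{ii}}2\Big)\partial_i .
\]

Let $\mathbb K=\{\cK(y)\}$ be a locally bounded family of nonempty compact convex subsets of $\R^n\times\mathbb S_+(n)$, and let $\cA(y)$ be the projection of $\cK(y)$ on the second factor. An {\it admissible system} $\mathcal M$ started at $x$ is a weak solution, with values in $\Rp$ at all times, of
\begin{equation}\label{eq:SDE}
dX_i(t)=X_i(t)\sum_k\sigma_{ik}(t,\fX)\big(\vartheta_k(t,\fX)\,dt+dW_k(t)\big),\qquad \fX(0)=x,
\end{equation}
where $\sigma,\vartheta$ are progressively measurable and $(\vartheta,\sigma\sigma')(t,\fX)\in\cK(\fX(t))$. Put
\[
X=\|\fX\|_1,\qquad L=\exp\Big(-\int_0^\cdot\vartheta'dW-\frac12\int_0^\cdot|\vartheta|^2dt\Big),\qquad
\fu_{\mathcal M}(T,x)=\frac{\E[L(T)X(T)]}{\|x\|_1}.
\]
Let $\Phi$ be the supremum of $\fu_{\mathcal M}$ over all admissible systems, and $\widehat\Phi$ the supremum over the time-homogeneous, strongly Markovian ones. A system is {\it least favorable} at $(T,x)$ if it attains $\Phi(T,x)$.

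A nonanticipative investment rule $\Pi$ generates wealth according to $dZ/Z=\sum_i\Pi_i\,dX_i/X_i$. The number $\fu(T,x)$ is the infimum of those $r>0$ for which a single rule, started with $Z(0)=r\|x\|_1$, gives $Z(T)\ge X(T)$ almost surely in every admissible system. Since $LZ$ is a supermartingale,
\begin{equation}\label{eq:order}
\widehat\Phi\le\Phi\le\fu\le1 .
\end{equation}

\begin{definition}
{\bf Covariance Fields:} A {\it covariance field} is a smooth map $\bb:\Rp\to\mathbb S_+(n)$. A smooth $\bth:\Rp\to\R^n$ is {\it compatible} with $\bb$ if \eqref{eq:SDE}, with $\sigma=\bb^{1/2}(\fX(t))$ and $\vartheta=\bth(\fX(t))$, does not explode from any starting point. A {\it time change} is a smooth function $g:\Rp\to(0,1]$.
\end{definition}

A compatible $\bth$ always exists. Choose it so that the drift of $\xi$ is $-\tr(\bb)\,\xi$; the drift of $|\xi|^2$ is then $\tr(\bb)(1-2|\xi|^2)$, which is bounded above.

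\begin{definition}\label{def:bands}
{\bf Segments and Bands:} Fix a covariance field $\ba$, a smooth field $\bd$ of symmetric matrices with $-\ba\le\bd\le\ba$, and a continuous {\it tolerance} $\gamma:\Rp\to[0,1]$. For $0\le\eps\le1/2$ put
\begin{align*}
\cS_\eps(y)&=\{\ba(y)+s\,\bd(y):\ 0\le s\le\eps\gamma(y)\},\\
\cB_\eps(y)&=\{a\in\mathbb S_+(n):\ (1-\eps\gamma(y))\,\ba(y)\le a\le(1+\eps\gamma(y))\,\ba(y)\}\ \supset\ \cS_\eps(y).
\end{align*}
The {\it non-scalar set} is the open set $\cN=\{y:\gamma(y)>0,\ \bd(y)\notin\R\,\ba(y)\}$.

For each time change $g$, fix any $\bth$ compatible with $g\ba$. We write $\fu[g\cS_\eps]$ for the arbitrage function of the structure $\cK(y)=\{\bth(y)\}\times g(y)\cS_\eps(y)$, and define $\fu[g\cB_\eps]$ likewise.
\end{definition}

Thus the relative risk is known exactly. Our results and constants do not depend on how it is chosen. Any smooth direction can be made to satisfy $-\ba\le\bd\le\ba$ by multiplying it by a smooth positive function.

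\section{Interpretation and Previous Results}\label{sec:previous}

\subsection{The Auxiliary Diffusion}
For a covariance field $\bb$, let $\Q^\bb_y$ be the law of the diffusion $Y$ with generator $\cL_\bb$ started at $y$. Let $\tau_k$ be its exit time from $B_k$, and $\zeta=\lim_k\tau_k$ its lifetime. We set
\[
\fu_\bb(t,y):=\Q_y^\bb(\zeta>t).
\]
Every admissible system whose covariance equals $\bb(\fX(t))$ almost everywhere on $[0,T]$ has $\fu_{\mathcal M}(T,x)=\fu_\bb(T,x)$; see \cite{FK10}. Indeed, \textsc{Girsanov}'s theorem and weak uniqueness give $\E[L(T)X(T);\tau_k>T]=\|x\|_1\Q_x^\bb(\tau_k>T)$, and we may let $k\to\infty$.

The function $u^k(t,y)=\Q^\bb_y(\tau_k>t)$ equals $1$ for $t\le0$, and is a smooth solution of $u_t=\cL_\bb u$ on $\R\times B_k$. For $t>0$ it vanishes continuously on $\partial B_k$. By interior parabolic estimates, $u^k\to\fu_\bb$ locally uniformly with all derivatives. Hence $\fu_\bb$ is a smooth solution on $\R\times\Rp$, is nonincreasing in $t$, and has all its derivatives equal to zero at $t=0$.

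If $g=1/(1+f)$ is a time change, the lifetime under $\Q_y^{g\bb}$ has the law of
\begin{equation}\label{eq:clock}
\zeta+\int_0^\zeta f(Y(t))\,dt\quad\text{under }\Q^\bb_y .
\end{equation}
In particular $\fu_{g\bb}\ge\fu_\bb$.

The following standard tools are proved in Appendix \ref{app}. Part (i) is the verification result of \cite[Proposition 2]{FK11} and \cite[Theorem 8.2]{W}.

\begin{lemma}\label{lem:tools}
{\bf (i)} Let $U>0$ be of class $C^{1,2}$ on $[0,T]\times\Rp$, with $U(0,\cdot)\ge1$ and $U_t\ge\cL_aU$ for all $a\in\cA(y)$. Then $\fu\le U$ on $[0,T]\times\Rp$.

\noindent{\bf (ii)} For the structures of Definition \ref{def:bands}, $\widehat\Phi\ge\fu_\bb$ for every covariance field with $\bb(y)\in\cA(y)$ for all $y$.

\noindent{\bf (iii)} Suppose that $V_j\in C_c^\infty(\Rp)$ satisfy $V_j\le1+1/j$, $\cL_\bb V_j\ge-1/j$, and $V_j\to1$ pointwise. Then $\fu_\bb\equiv1$.

\noindent{\bf (iv)} Let the covariance fields $\bb$ and $\tilde\bb$ agree outside a compact set. Let $V$ be smooth on $[0,T]\times\Rp$, with $V(0,\cdot)=1$ and with $V=\fu_\bb$ for $y$ outside a compact set. Then
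\begin{equation}\label{eq:compare}
\fu_{\tilde\bb}(T,x)-V(T,x)=\E_x^{\tilde\bb}\int_0^{T\wedge\zeta}(\cL_{\tilde\bb}V-V_t)(T-t,Y(t))\,dt .
\end{equation}
\end{lemma}

\subsection{Previous Results}
For smooth coefficients, the result whose limits we study reads as follows.

\begin{proposition}[{\cite[Proposition 7.11]{W}}]\label{prop:Wang}
{\bf Scalar Uncertainty:} Let $\bth$ be compatible with the covariance field $\bb$. Suppose that $(\bth(y),\bb(y))\in\cK(y)$ and $\cA(y)\subset\{r\,\bb(y):r\ge1\}$ for all $y$. Then $\fu\equiv\Phi\equiv\widehat\Phi\equiv\fu_\bb$.
\end{proposition}

The reason is that $\fu_\bb$, being nonincreasing in time, is a supersolution for every $r\bb$ with $r\ge1$. No uniform ellipticity is needed, so the proposition applies to $\bb=g\ba$ for every time change $g$.

\section{Instability of the Arbitrage Function}\label{sec:main}

\subsection{Main Results}
Throughout, $\ba$, $\bd$ and $\gamma$ are as in Definition \ref{def:bands}.

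\begin{theorem}\label{thm:fragile}
{\bf Fragility:} Suppose that $\cN=\Rp$. For all $T,\eta>0$ there is a time change $g$, equal to $1$ outside a set of Lebesgue measure less than $\eta$, with the following properties.

\noindent{\bf (i)} $\fu_\ba\le\fu_{g\ba}\le\fu_\ba+\eta$ on $[0,T]\times\Rp$.

\noindent{\bf (ii)} For every $\eps\in(0,1/2]$ there is a covariance field $\bb(y)\in g(y)\cS_\eps(y)$ with $\fu_\bb\equiv1$. Consequently, the structure $g\cS_\eps$ has $\fu\equiv\Phi\equiv\widehat\Phi\equiv1$ on $[0,\infty)\times\Rp$.
\end{theorem}

For the next two theorems, fix $(T,x)\in(0,\infty)\times\Rp$ and a compact set $K\subset\Rp$. Let $\mathfrak G(\delta)$ be the set of time changes with $g\ge\delta$ everywhere and $g=1$ off $K$. The {\it worst-case cost of uncertainty} is
\[
\cC^{\cS}(\eps,\delta):=\sup_{g\in\mathfrak G(\delta)}\big(\fu[g\cS_\eps](T,x)-\fu_{g\ba}(T,x)\big),
\]
and $\cC^\cB$ is defined likewise. We have $0\le\cC^\cS\le\cC^\cB\le1-\fu_\ba(T,x)$.

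\begin{theorem}\label{thm:lower}
{\bf Lower Bound:} Suppose that $\gamma=0$ off $K$, that $\cN\neq\emptyset$, and that $\fu_\ba\not\equiv1$. There are $c,C,\delta_0>0$, depending only on $\ba,\bd,\gamma,T,x$, such that for $0<\eps\le1/2$ and $0<\delta\le\delta_0$,
\begin{equation}\label{eq:lower}
\cC^\cS(\eps,\delta)\ge c\,\min\{1,\ \eps\log(1/\delta)\}.
\end{equation}
If $x\in\cN$, then also
\begin{equation}\label{eq:collapse}
\cC^\cS(\eps,\delta)\ge1-\fu_\ba(T,x)-C\big(\eps\log(1/\delta)\big)^{-1/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:upper}
{\bf Upper Bound:} Suppose that $\gamma=0$ off $K$. There is a constant $C$, depending only on $\ba,K,T$, such that for $0<\eps\le1/2$ and $0<\delta\le1/e$,
\begin{equation}\label{eq:upper}
\cC^\cB(\eps,\delta)\le C\,\min\{1,\ \eps\log(1/\delta)\}.
\end{equation}
If $\cN=\emptyset$, then $\cC^\cS(\eps,\delta)\le C\eps$.
\end{theorem}

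\begin{remark}
Let $\fu_\ba\not\equiv1$ and $\gamma=0$ off $K$. Then $\cC^\cS(\eps,\delta)\to0$ as $\eps\downarrow0$, uniformly in $\delta$, {\it if and only if} the uncertainty is scalar at every point. Some restriction such as compact support is needed in Theorem \ref{thm:upper}: without it, the estimate fails for $g\equiv1$ when the base model is one of those constructed in Theorem \ref{thm:fragile}.
\end{remark}

\subsection{Discussion of Related Work}
\textsc{Guasoni \& R\'asonyi} \cite{GR} show that arbitrage in diffusion models disappears when prices are replaced by a suitable process with uniformly close paths; see also \cite{CT}. Closeness of paths puts no constraint on the covariance, so their result says nothing about the structures of \cite{FK11,W}. Indeed, arbitrage in the volatility-stabilized diffusion survives all our bands, by Proposition \ref{prop:VSM}(i). For fixed constant reference coefficients, first-order expansions in the size of the uncertainty are given in \cite{FR,BNP}. Theorems \ref{thm:lower} and \ref{thm:upper} determine how the sensitivity can grow under time changes, with no control on their derivatives.

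The closest geometric result is that of \textsc{T. Lyons} \cite{Ly}, who shows that non-explosion of Riemannian Brownian motion is not preserved by quasi-isometries. Theorem \ref{thm:fragile} concerns operators in nondivergence form, with a perturbation of prescribed direction and prescribed decay.

Our construction exploits the fact that adjoint solutions of nondivergence operators with continuous coefficients need not be locally bounded; see \textsc{Bauman} \cite{Ba}. We obtain a quantitative form, along an arbitrary non-scalar segment, from the classical example $z_1z_2\log|z|$ of a function with bounded Laplacian and unbounded Hessian. We combine it with standard correctors from periodic homogenization \cite{BLP,Ev}. The upper bound adapts the perturbation argument of \textsc{Stroock \& Varadhan} \cite[Chapter 7]{SV} to weighted $L^p$ spaces with $p$ near $1$, using the estimate of \cite{LOP}.

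\section{The Proof of Theorem \ref{thm:fragile}: Fragility}\label{sec:fragile}

The idea is to slow the market down on a fine lattice of tiny balls. The reference diffusion visits these balls in proportion to their volume, and we arrange that it loses almost no time there. A non-scalar perturbation of size $\eps$ multiplies the occupation of a ball of relative radius $r$ by $1+c\,\eps\log(1/r)$. For small $r$, the perturbed diffusion is therefore delayed for as long as we wish. Repeating this in a sequence of shells prevents explosion.

\subsection{The Periodic Cell}
Fix $\kappa>0$; we take $\kappa=1$ except in Section \ref{sec:VSM}. The fast variable will be $z=y^\kappa/h$ on the torus $\mathbb T^n=[-\frac12,\frac12)^n$, where $y^\kappa=(y_1^\kappa,\dots,y_n^\kappa)'$. For a symmetric matrix $a$ and a point $y$, put
\[
\hat a_{ij}=\kappa^2(y_iy_j)^\kappa a_{ij},\qquad \Delta_a=\frac12\sum_{i,j}\hat a_{ij}\frac{\partial^2}{\partial z_i\partial z_j}.
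\]

\begin{lemma}\label{lem:cell}
{\bf Logarithmic Amplification:} For each compact $S\subset\cN$ there is $c_S>0$ with the following property. Let $0<r\le1/16$, and let $\beta:\Rp\to[0,1/2]$ be smooth and supported in $S$. Then there are smooth functions $m\ge1/2$ and $s$ on $\Rp\times\mathbb T^n$ such that $0\le s(y,z)\le\beta(y)$ and
\begin{gather}
\Delta_{\ba(y)}m+\Delta_{\bd(y)}(sm)=0,\qquad\int m\,dz=1,\qquad\int sm\,dz=\beta/4,\label{eq:adjoint}\\
m(y,z)=1+c_S\,\beta(y)\log(1/r)\quad\text{for }|z|\le r.\label{eq:amplify}
\end{gather}
\end{lemma}

\begin{proof}
For $y\in\cN$, let $D\neq0$ be the component of $\hat\bd$ orthogonal to $\hat\ba$ in the trace inner product, and put $P=D/|D|^2$. Then $P$ is smooth on $\cN$, $\tr(\hat\ba P)=0$ and $\tr(\hat\bd P)=1$.

Fix a smooth nondecreasing $\chi_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
\[
\Lambda(t)=\log(1/r)\,\chi_0\Big(\frac{\log4t}{\log4r}\Big),\qquad w(y,z)=\big(z'P(y)z\big)\,\Lambda(|z|).
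\]
The function $\Lambda\ge0$ equals $\log(1/r)$ for $t\le r$ and vanishes for $t\ge1/4$. Moreover, $|t\Lambda'|+|t^2\Lambda''|$ is bounded by an absolute constant. Thus $w$ is smooth on $\cN\times\mathbb T^n$, and the product rule gives, for $y\in S$,
\begin{equation}\label{eq:CS}
|\Delta_\ba w|\le C_S,\qquad|\Delta_\bd w-\Lambda(|z|)|\le C_S,\qquad C_S:=C(n)\max_S\,(|\hat\ba|+|\hat\bd|)\,|P|.
\end{equation}
Also $\Delta_\bd w=\log(1/r)$ for $|z|\le r$. With $c_S=1/(4C_S)$, define $m$ and $s$ by
\[
m=1+c_S\beta\,\Delta_\bd w,\qquad sm=\beta\,\big(\tfrac14-c_S\Delta_\ba w\big),
\]
and by $m=1$, $s=0$ off $S$. Then $m\ge1-\beta/4\ge1/2$ and $0\le sm\le\beta/2$, so $0\le s\le\beta$. The first identity in \eqref{eq:adjoint} holds because $\Delta_\ba$ and $\Delta_\bd$ have constant coefficients in $z$, and hence commute. The other two follow by integration over the torus, and \eqref{eq:amplify} is immediate.
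\end{proof}

Let $\rho$ be a smooth probability density on $\mathbb T^n$, supported in $\{|z|\le r\}$, with $\rho\le C(n)r^{-n}$. Given a smooth $\phi\ge0$ supported in $S$, and $0<h\le1$, put
\begin{equation}\label{eq:fh}
f^h(y)=\phi(y)\,\rho(y^\kappa/h),\qquad s^h(y)=s(y,y^\kappa/h),
\end{equation}
\[
\cP^h=(1+f^h)\,\partial_t-\cL_{\ba+s^h\bd},\qquad
\overline{\cP}=\big(1+\phi+c_S\log(1/r)\,\beta\phi\big)\partial_t-\cL_{\ba+\beta\bd/4}.
\]
The function $f^h$ does not depend on $\beta$. The choice $\beta\equiv0$ gives $s^h\equiv0$, and describes the reference model with the same time change.

\begin{lemma}\label{lem:corrector}
{\bf Correctors:} For every smooth $V$ on $[0,T]\times\Rp$ there are smooth functions $V^h$, and a constant $C$ independent of $h$, such that
\[
|V^h-V|+|\cP^hV^h-\overline{\cP}V|\le C\,h\,\mathbf 1_S(y).
\]
If $V_t$ is constant, then $V^h-V$ does not depend on $t$. If $V=\fu_\bb$ for some covariance field $\bb$, then $V^h(0,\cdot)=1$.
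\end{lemma}

\begin{proof}
The function
\[
F(t,y,z)=\big(1+\phi(y)\rho(z)\big)V_t-\cL_{\ba(y)+s(y,z)\bd(y)}V-\overline{\cP}V
\]
vanishes for $y\notin S$, and $\int Fm\,dz=0$ by \eqref{eq:adjoint} and \eqref{eq:amplify}. For fixed $y$, the elliptic operator $\Delta_\ba+s\Delta_\bd$ on $\mathbb T^n$ has index zero, and its kernel consists of the constants. By \eqref{eq:adjoint}, $m$ spans the kernel of its adjoint. Hence $(\Delta_\ba+s\Delta_\bd)\chi=F$ has a unique solution with $\int\chi\,dz=0$. This solution is smooth in $(t,y,z)$, and vanishes at every $(t,y)$ where $F(t,y,\cdot)\equiv0$.

Set $V^h=V+h^2\chi(t,y,y^\kappa/h)$. By the chain rule,
\[
\cP^hV^h=\overline{\cP}V+F-(\Delta_\ba+s\Delta_\bd)\chi+O(h)\mathbf 1_S=\overline{\cP}V+O(h)\mathbf 1_S .
\]
If $V_t$ is constant, $F$ does not depend on $t$. If $V=\fu_\bb$, then $F$ vanishes at $t=0$.
\end{proof}

\subsection{The Construction}

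\begin{proof}[Proof of Theorem \ref{thm:fragile}]
Write $u=\fu_\ba$ and $\eta'=\eta/(2+2T)$. Consider the disjoint compact shells $S_j=\overline{B}_{5j+4}\setminus B_{5j}$, $j\ge1$. Choose smooth functions $V_j,\psi_j$ with values in $[0,1]$ as follows. The function $V_j$ equals $1$ on $B_{5j+1}$ and $0$ off $B_{5j+3}$. The function $\psi_j$ is supported in the interior of $S_j$ and equals $1$ on $\overline B_{5j+3}\setminus B_{5j+1}$. Put
\[
A_j=\sup_{y,\ 0\le s\le1/2}|\cL_{\ba+s\bd}V_j(y)|,\qquad\eps_j=\frac1{2j}\min_{S_j}\gamma>0 .
\]

First choose $\iota_j>0$ with $\iota_j|u_t|\le\eta'$ on $[0,T]\times S_j$. Next choose $r_j\le1/16$ with
\begin{equation}\label{eq:rj}
c_{S_j}\,\eps_j\,\iota_j\log(1/r_j)\ge jA_j .
\end{equation}
Use $\phi=\iota_j\psi_j$ and $r=r_j$ in \eqref{eq:fh}. The support of $f^h$ has measure at most $C(S_j)r_j^n$ for all $h\le1$. By decreasing $r_j$, we make this less than $\eta2^{-j}$. We now apply Lemma \ref{lem:corrector} twice.

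With $\beta\equiv0$ we have $\overline{\cP}u=\iota_j\psi_ju_t\ge-\eta'$. So for small $h$ there is a smooth $u_j$, equal to $u$ off $S_j$, with
\begin{equation}\label{eq:ref}
|u_j-u|\le\eta',\qquad(1+f^h)\,\partial_tu_j-\cL_\ba u_j\ge-2\eta'\quad\text{on }[0,T]\times\Rp.
\end{equation}
With $\beta=\eps_j\psi_j$, condition \eqref{eq:rj} gives $\overline{\cP}(V_j-t/j)\le-1/j$. So for small $h$ there is $\tilde V_j\in C_c^\infty(\Rp)$, equal to $V_j$ off $S_j$, with
\begin{equation}\label{eq:pert}
|\tilde V_j-V_j|\le1/j,\qquad\cL_{\ba+s^h\bd}\tilde V_j\ge-(1+f^h)/j .
\end{equation}
Fix $h=h_j$ for which both hold, and denote the resulting $f^h,s^h$ by $f_j,s_j$. Define
\begin{equation}\label{eq:g}
g=\Big(1+\sum_{j\ge1}f_j\Big)^{-1},\qquad\bb_k=g\,\Big(\ba+\sum_{j\ge k}s_j\,\bd\Big).
\end{equation}
These sums are locally finite and their terms have disjoint supports. Thus $g$ is a time change, and $\{g\neq1\}$ has measure less than $\eta$.

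By \eqref{eq:ref}, the function $U=u+\sum_j(u_j-u)+\eta'(1+2t)$ satisfies $U_t\ge\cL_{g\ba}U$ and $u\le U\le u+\eta$ on $[0,T]\times\Rp$. Lemma \ref{lem:tools}(i) and (ii), with $\eps=0$, give $\fu_{g\ba}\le u+\eta$. Together with \eqref{eq:clock}, this proves (i).

Given $\eps>0$, take $k\ge1/(2\eps)$. Then $\bb_k(y)\in g(y)\cS_\eps(y)$ for all $y$. For $j\ge k$, \eqref{eq:pert} gives $\cL_{\bb_k}\tilde V_j\ge-1/j$ on $S_j$. The same holds off $S_j$, where $\tilde V_j$ is locally constant. Lemma \ref{lem:tools}(iii) yields $\fu_{\bb_k}\equiv1$, and (ii) follows from Lemma \ref{lem:tools}(ii) and \eqref{eq:order}.
\end{proof}

\section{The Proof of Theorem \ref{thm:lower}: Lower Bound}\label{sec:lower}

Here a single lattice suffices. As its mesh tends to zero, the reference model and its perturbation converge to two averaged models, whose clocks differ by an amount of order $\eps\log(1/\delta)$. We compare their arbitrage functions.

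\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a nonzero smooth $\psi:\Rp\to[0,1]$ with compact support $S\subset\cN\subset K$. If $x\in\cN$, take $\psi=1$ near $x$. Let $\gamma_0=\min_S\gamma$. For $\iota\in(0,1]$, use in \eqref{eq:fh} the data
\[
r=\delta^{1/(2n)},\qquad\beta=\eps\gamma_0\psi,\qquad\phi=\iota\psi .
\]
If $\delta_0$ is small, then $r\le1/16$ and $1+f^h\le1+C(n)\delta^{-1/2}\le1/\delta$. Hence $g^h=1/(1+f^h)$ belongs to $\mathfrak G(\delta)$, and $\bb^h=g^h(\ba+s^h\bd)$ takes values in $g^h\cS_\eps$. Put
\[
\lambda=\frac{c_S\gamma_0}{2n}\,\eps\log(1/\delta),\qquad
\bar\ba=\frac{\ba}{1+\iota\psi},\qquad
\bar\bb=\frac{\ba+\beta\bd/4}{1+\iota\psi+\iota\lambda\psi^2}.
\]

The function $V=\fu_{\bar\bb}$ solves $\overline{\cP}V=0$, so Lemma \ref{lem:corrector} gives $|\partial_tV^h-\cL_{\bb^h}V^h|=O(h)$. Applying \eqref{eq:compare} to $V^h$, we obtain $\fu_{\bb^h}(T,x)\to\fu_{\bar\bb}(T,x)$ as $h\downarrow0$. The same argument with $\beta\equiv0$ gives $\fu_{g^h\ba}(T,x)\to\fu_{\bar\ba}(T,x)$. By Lemma \ref{lem:tools}(ii),
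\begin{equation}\label{eq:averaged}
\cC^\cS(\eps,\delta)\ge\fu_{\bar\bb}(T,x)-\fu_{\bar\ba}(T,x).
\end{equation}

\smallskip\noindent$\bullet$ {\it Proof of \eqref{eq:lower}.}
Take $\iota=1$ and write $\bar u=\fu_{\bar\ba}$; this function does not depend on $\eps$ or $\delta$. Since $\cC^\cS$ is nondecreasing in $\eps$, it is enough to treat $\lambda\le1$.

We claim that $\bar u_t<0$ for $t>0$. The function $-\bar u_t\ge0$ solves the same equation as $\bar u$. If it vanished at some $(t_0,y_0)$ with $t_0>0$, the strong maximum principle would give $\bar u(t_0,\cdot)\equiv1$. The Markov property would then give $\bar u\equiv1$. Since $\psi$ is bounded, \eqref{eq:clock} would imply $\fu_\ba\equiv1$, contrary to assumption.

Now apply \eqref{eq:compare} with $V=\bar u$ and $\tilde\bb=\bar\bb$. The integrand is
\[
\cL_{\bar\bb}\bar u-\bar u_t=\frac{\lambda\psi^2|\bar u_t|+\frac14\beta\,\cL_\bd\bar u}{1+\psi+\lambda\psi^2}\ \ge\ \frac\lambda3\,\psi^2|\bar u_t|-C\eps .
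\]
Fix $k$ with $S\cup\{x\}\subset B_k$, and consider
\[
I(\eps,\lambda)=\E_x^{\bar\bb}\int_0^{T\wedge\tau_k}\big(\psi^2|\bar u_t|\big)(T-t,Y(t))\,dt
\]
as a function of independent parameters $(\eps,\lambda)\in[0,\frac12]\times[0,1]$. It is the value at $(T,x)$ of the solution of a uniformly parabolic \textsc{Dirichlet} problem whose coefficients depend smoothly on the parameters. It is therefore continuous, and it is positive by the strong maximum principle. So $I\ge c_1>0$, and \eqref{eq:averaged} gives $\cC^\cS\ge c_1\lambda/3-CT\eps$. Since $\eps/\lambda$ is a constant multiple of $1/\log(1/\delta)$, this is at least $c_1\lambda/6$ when $\delta_0$ is small.

\smallskip\noindent$\bullet$ {\it Proof of \eqref{eq:collapse}.}
For $\lambda<1$ the claim is trivial if $C$ is large. For $\lambda\ge1$ take $\iota=\lambda^{-1/2}$. Formula \eqref{eq:compare} with $V=\fu_\ba$ gives $\fu_{\bar\ba}(T,x)\le\fu_\ba(T,x)+C\iota$.

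Fix a smooth $V_0$ with values in $[0,1]$, supported in $\{\psi=1\}$, with $V_0(x)=1$. Then $|\cL_{\bar\bb}V_0|\le C/(\iota\lambda)$, and \textsc{It\^o}'s formula gives
\[
\fu_{\bar\bb}(T,x)\ge\E_x^{\bar\bb}\big[V_0(Y(T));\,T<\zeta\big]\ge1-CT/(\iota\lambda).
\]
Substituting both estimates in \eqref{eq:averaged} completes the proof.
\end{proof}

\section{The Proof of Theorem \ref{thm:upper}: Upper Bound}\label{sec:upper}

We add a small potential to $\fu_{g\ba}$ so as to obtain a supersolution for the whole band. This requires control of the second derivatives of $\fu_{g\ba}$. The equation gives a weighted $L^1$ bound independent of $g$, and an $L^\infty$ bound of order $1/\delta$. Singular integrals cost a factor $1/(p-1)$ in $L^p$, and the choice $p=1+1/\log(1/\delta)$ produces the logarithm.

In this section we use the coordinates $\xi$ and write $\cL=\cL_\ba$. Constants depend only on $\ba,K,T$. Choose $R$ with $K\subset B_R$, and put $B^i=B_{R+i}$. For $i=1,2,3$, let $\psi_i\in C_c^\infty(B^i)$ take values in $[0,1]$ and equal $1$ near $\overline{B^{i-1}}$. Let $\Gamma$ be the \textsc{Green} operator of $B^4$, so that $\cL\Gamma F=-F$ in $B^4$ and $\Gamma F=0$ on $\partial B^4$. For $F\in C^{1/2}$ supported in $\overline{B^2}$, set
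\[
\jet{\varphi}=\sum_i|\partial_i\varphi|+\sum_{i,j}|\partial_i\partial_j\varphi|,\qquad
\cT F=\psi_1\jet{\Gamma F},\qquad
\|F\|_p=\sup_{\overline{B^2}}\big(\Gamma|F|^p\big)^{1/p}.
\]
The operator $\cT$ is sublinear. The maximum principle and \textsc{H\"older}'s inequality give
\begin{equation}\label{eq:sup}
\sup_{B^4}\Gamma|F|\le C\|F\|_p,\qquad1<p\le2 .
\end{equation}

\begin{lemma}\label{lem:CZ}
There is a constant $C_1$ such that, for all such $F$ and all $1<p\le2$,
\[
\|\cT F\|_{C^{1/2}}\le C_1\|F\|_{C^{1/2}},\qquad\|\cT F\|_p\le\frac{C_1}{p-1}\,\|F\|_p .
\]
\end{lemma}

\begin{proof}
The first inequality follows from the \textsc{Schauder} estimate. For the second we use \cite[Theorem 1.1]{LOP}: a \textsc{Calder\'on--Zygmund} operator on $\R^n$ has norm at most $C[\omega]_{A_1}p^2/(p-1)$ on $L^p(\omega)$, for every $A_1$ weight $\omega$ and $1<p<\infty$. Here $C$ depends only on the operator and on $n$.

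Inside $B^4$, $\Gamma$ differs from a parametrix of $-\cL$ by an operator with smooth kernel. Hence $\psi_1\partial_i\Gamma\psi_3$ and $\psi_1\partial_i\partial_j\Gamma\psi_3$ are compactly supported pseudodifferential operators of order at most zero. They are therefore \textsc{Calder\'on--Zygmund} operators \cite[Chapter VI]{St}.

On $\overline{B^2}\times\overline{B^2}$, the \textsc{Green} function $\Gamma(\xi_0,\xi)$ is bounded above and below by constant multiples of $\omega(\xi-\xi_0)$, where
\[
\omega(\xi)=|\xi|^{2-n}\quad(n\ge3),\qquad\omega(\xi)=1+\log^+(1/|\xi|)\quad(n=2).
\]
These are $A_1$ weights, and translation does not change their $A_1$ constants. Apply the quoted theorem with the weight $\omega(\cdot-\xi_0)$, and take the supremum over $\xi_0\in\overline{B^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $g\in\mathfrak G(\delta)$. Write $u=\fu_{g\ba}$, $\ell=\log(1/\delta)\ge1$ and $p=1+1/\ell$.

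\smallskip\noindent$\bullet$ {\it Time derivatives.}
Outside $K$, the function $u$ solves $u_t=\cL u$ for all $t\in\R$, and $0\le u\le1$. Interior estimates thus bound $u_t$ and $u_{tt}$ on $\R\times\partial B^4$, independently of $g$. Let $v$ solve $g\cL v=v$ in $B^4$, with $v=1$ on $\partial B^4$. Then $0<v\le1$ and $\Gamma(v/g)=1-v\le1$. The functions $u_t$, $u_{tt}$ and $e^tv$ all solve $\varphi_t=g\cL\varphi$, and the first two vanish at $t=0$. By the maximum principle,
\begin{equation}\label{eq:time}
|u_t|+|u_{tt}|\le Cv\le C\quad\text{on }[0,T]\times B^4 .
\end{equation}

Suppose that $\cN=\emptyset$. Every element of $\cS_\eps(y)$ is then $r\,\ba(y)$ with $|r-1|\le\eps\mathbf 1_K(y)$. By \eqref{eq:time}, $u+C\eps t$ is a supersolution for $g\cS_\eps$. Lemma \ref{lem:tools}(i) gives the last assertion of the theorem. We return to the general case.

\smallskip\noindent$\bullet$ {\it Space derivatives.}
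For $t\in[0,T]$ let $J=\psi_2\,\cL u_t(t,\cdot)=\psi_2\,u_{tt}(t,\cdot)/g$. By \eqref{eq:time} we have $|J|\le Cv/g$. Hence $|J|\le C/\delta$ and $\Gamma|J|\le C$, so
\[
\|J\|_p\le C\delta^{-(p-1)/p}\le Ce .
\]
The function $u_t+\Gamma J$ is bounded by a constant and is $\cL$-harmonic in $B^1$. Therefore $\psi_1\jet{u_t}\le\cT J+C\psi_1$. By Lemma \ref{lem:CZ} and \textsc{Minkowski}'s inequality, the \textsc{Lipschitz} function
\[
F_0:=\psi_1\int_0^T\jet{u_t(t,\cdot)}\,dt
\]
satisfies $\|F_0\|_p\le C\ell$. Since $u(0,\cdot)=1$, we also have $\jet{u(t,\cdot)}\le F_0$ on $K$ for $0\le t\le T$.

\smallskip\noindent$\bullet$ {\it The supersolution.}
There is a constant $C_0$ such that
\begin{equation}\label{eq:band}
|(\cL_a-\cL)\varphi(y)|\le C_0\,\eps\,\mathbf 1_K(y)\,\jet{\varphi}(y)\qquad\text{for all }a\in\cB_\eps(y),\ \varphi\in C^2 .
\end{equation}
Since $\cC^\cB\le1$, we may assume that $C_0C_1\eps\ell\le1/2$. By Lemma \ref{lem:CZ}, the series
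\[
F=\sum_{k\ge0}(C_0\eps)^{k+1}\,\cT^kF_0
\]
converges in $C^{1/2}$, and $\|F\|_p\le C\eps\ell$. Its sum is nonnegative and supported in $B^1$. Sublinearity of $\cT$ gives
\begin{equation}\label{eq:fixed}
F\ge C_0\eps\,(F_0+\cT F).
\end{equation}
By \eqref{eq:sup}, $0\le\Gamma F\le C\eps\ell$. The function $\Gamma F$ is of class $C^2$ and is $\cL$-harmonic in $B^4\setminus\overline{B^1}$. Interior estimates therefore give $|\cL(\psi_3\Gamma F)|\le C_2\eps\ell$ outside $B^2$. Define
\[
U=u+\psi_3\,\Gamma F+C_2\,\eps\ell\,t .
\]
Outside $B^2$ we have $g=1$ and $\cB_\eps=\{\ba\}$, and $U_t\ge\cL U$ there. For $y\in B^2$ and $a\in\cB_\eps(y)$, \eqref{eq:band} and \eqref{eq:fixed} give
\[
g^{-1}U_t-\cL_aU\ \ge\ F-C_0\eps\,\mathbf 1_K\big(\jet u+\jet{\Gamma F}\big)\ \ge\ F-C_0\eps\,(F_0+\cT F)\ \ge\ 0 .
\]
Lemma \ref{lem:tools}(i) yields $\fu[g\cB_\eps]\le U\le u+C\eps\ell$ on $[0,T]\times\Rp$, which proves \eqref{eq:upper}.
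\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Generalized Volatility-Stabilized Model}\label{sec:VSM}
Fix $\kappa>0$, let $\be_1,\dots,\be_n$ be the unit vectors, and take
\begin{equation}\label{eq:VSM}
\ba=\operatorname{diag}(\mu_1^{-2\kappa},\dots,\mu_n^{-2\kappa}),\qquad\bd=\mu_1^{-2\kappa}\,\be_1\be_1',\qquad\gamma\equiv1 .
\end{equation}
The fields $g\ba$ are the covariances of \cite{Pi} and \cite[Example 9.2]{W}, with $g=G^2$ in the notation used there. In $g\cS_\eps$, only the variance of the first stock is uncertain. Write $\mu_*=\min_i\mu_i$.

\begin{proposition}\label{prop:VSM}
{\bf The Critical Exponent:} Assume \eqref{eq:VSM}.

\noindent{\bf (i)} If a time change satisfies $g\ge c_0\,\mu_*^{\nu}$ for some $c_0>0$ and $0\le\nu<2\kappa$, then there is $c>0$ such that $\fu[g\cB_{1/2}](t,y)\le ne^{-ct}$ for all $(t,y)$.

\noindent{\bf (ii)} For each $\eta\in(0,1)$ there is a time change $g\ge\mu_*^{2\kappa}$ such that $\fu_{g\ba}(t+\eta,y)\le\fu_\ba(t,y)+\eta$ for all $(t,y)$, and $\sup_y\fu_{g\ba}(t,y)$ decays exponentially in $t$, while $\fu[g\cS_\eps]\equiv1$ for every $\eps\in(0,1/2]$.
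\end{proposition}

\begin{proof}
For $a\in\cB_{1/2}(y)$ put $q_i=(\be_i-\mu)'a(\be_i-\mu)$. Then $q_i\le3\mu_*^{-2\kappa}$ for all $i$, and $q_i\ge\mu_*^{-2\kappa}/8$ when $\mu_i=\mu_*$. Since $\cL_a\mu_i=0$, every smooth $\varphi$ satisfies $\cL_a[\varphi(\mu_i)]=\frac12\varphi''(\mu_i)\mu_i^2q_i$.

\smallskip
{\it (i)} We use the diversity function, as in \cite{FKK}. Let $p=\min\{1/2,2\kappa-\nu\}$ and $F=\sum_i\mu_i^p\in[1,n]$. Then
\[
\cL_{ga}F=-\tfrac12p(1-p)\,g\sum_i\mu_i^pq_i\le-c_0\,p(1-p)/16=:-nc .
\]
Lemma \ref{lem:tools}(i) applies to $U=e^{-ct}F$.

\smallskip
{\it (ii)} We repeat the construction of Section \ref{sec:fragile}, using the present $\kappa$ in the fast variable. Then $\hat\ba=\kappa^2\|y\|_1^{2\kappa}I$ and $\hat\bd=\kappa^2\|y\|_1^{2\kappa}\be_1\be_1'$. By \eqref{eq:CS}, the constant $c_S=:c_*$ does not depend on $S$. Below, $C$, $C_3$ and $A$ depend only on $n$ and $\kappa$.

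Put $H=-\sum_i\log\mu_i\ge0$ and $\Theta=\tr\ba\ge1$. Since $\partial H=\sum_i(\mu-\be_i)$, we have for $a\in\cB_{1/2}(y)$
\begin{equation}\label{eq:H}
\Theta/C\le\cL_aH=\tfrac12\sum_iq_i\le C\Theta,\qquad\tfrac12(\partial H)'a\,\partial H\le n\,\cL_aH .
\end{equation}
Fix a smooth $v:\R\to[0,1]$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. For numbers $N_j\ge2n$ and $M_j\ge j$, define
\[
V_j=v\Big(\frac H{N_j}\Big)\,v\Big(\frac{|\log\|y\|_1|}{M_j}\Big),\qquad
E_j=\big\{2N_j\le H\le3N_j,\ |\log\|y\|_1|\le3M_j\big\}.
\]
Then $V_j\in C_c^\infty(\Rp)$, and $E_j$ is compact. The field $\ba$ is bounded on $\{H\le3N_j\}$. So once $N_j$ is fixed, \eqref{eq:H} allows us to choose $M_j$ with
\begin{equation}\label{eq:Vj}
|\cL_aV_j|\le\frac{C_3\Theta}{N_j}\,\mathbf 1_{E_j}+\frac1{2j}\qquad\text{for all }a\in\cB_{1/2}(y).
\end{equation}
By \eqref{eq:H} again, there is $A$ such that for all $N\ge2n$,
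\begin{equation}\label{eq:R}
\cL_\ba\big(Ae^{-H/N}\big)\le-\frac{2\Theta}N\,\mathbf 1_{\{H\le4N\}} .
\end{equation}

Put $\iota_j=\eta^22^{-j}/(4A)$, and choose $r_j\le1/16$ with $c_*\iota_j\log(1/r_j)\ge2C_3j^2$. Then choose $N_j\ge4N_{j-1}$, with $N_0=n$, so large that
\begin{equation}\label{eq:floor}
1+C(n)\,r_j^{-n}\iota_j\Theta/N_j\le\mu_*^{-2\kappa}\quad\text{on }\{H\ge N_j\}.
\end{equation}
This is possible because $\Theta\le n\mu_*^{-2\kappa}$ and $\mu_*\le e^{-H/n}$. Now fix $M_j$ as in \eqref{eq:Vj}. Take a smooth $\psi_j$ with values in $[0,1]$, equal to $1$ on $E_j$, with compact support $S_j\subset\{N_j<H<4N_j\}$. Use $\phi=\iota_j\Theta\psi_j/N_j$ and $r=r_j$ in \eqref{eq:fh}.

With $\beta=\psi_j/(2j)$, \eqref{eq:Vj} gives $\overline{\cP}(V_j-t/j)\le-1/(2j)$, so \eqref{eq:pert} holds for small $h$. With $\beta\equiv0$, apply Lemma \ref{lem:corrector} to $\iota_jAe^{-H/N_j}-t$. By \eqref{eq:R}, for small $h$ we obtain a smooth $R_j$ with $|R_j|\le2A\iota_j$ and $\cL_\ba R_j\le-f^h$. Fix such an $h=h_j$, and define $g$ and $\bb_k$ by \eqref{eq:g}. Then $g\ge\mu_*^{2\kappa}$ by \eqref{eq:floor}.

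For $j\ge k$ we have $\cL_{\bb_k}\tilde V_j\ge-1/j$: on $S_j$ by \eqref{eq:pert}, and off $S_j$ by \eqref{eq:Vj} and $g\le1$. Hence $\fu_{\bb_k}\equiv1$ for all $k$, and $\fu[g\cS_\eps]\equiv1$ as before.

Finally, \textsc{It\^o}'s formula for the functions $R_j$ gives
\[
\E_y^\ba\int_0^\zeta\sum_jf_j(Y(t))\,dt\le4A\sum_j\iota_j=\eta^2 .
\]
By \eqref{eq:clock} and \textsc{Markov}'s inequality, $\fu_{g\ba}(t+\eta,y)\le\fu_\ba(t,y)+\eta$. Part (i), applied with $g\equiv1$, now shows that $\sup_y\fu_{g\ba}(t_0,y)<1$ for some $t_0$. Exponential decay follows from the Markov property.
\end{proof}

\subsection{A Market with No Least Favorable Model}
Proposition \ref{prop:Wang} also provides a least favorable model. This conclusion can fail under non-scalar uncertainty, even when $\fu$ is smooth and the supremum in \eqref{eq:HJB} has a unique, time-independent maximizer. The uncertainty in this example is not small.

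Let $n=2$, and let $\cK(y)=\{\bth(y)\}\times\{a^s(y):0\le s\le1\}$, where
\begin{equation}\label{eq:two}
a^s(y)=\operatorname{diag}\Big(\Big(1+\frac{s\,y_2}{1+y_2}\Big)y_1^{-1/2},\ (1-s)\,y_2^{-1/2}+s\Big),\qquad\bth_i(y)=1+y_i^{-1/4}.
\end{equation}
For $t,r>0$ put $\pi(t,r)=(1+8\sqrt r/t)\,e^{-8\sqrt r/t}$, and let $\pi(0,r)=0$.

\begin{proposition}\label{prop:none}
{\bf Non-Attainment:} For the structure \eqref{eq:two},
\[
\fu(T,x)=\Phi(T,x)=\widehat\Phi(T,x)=1-\frac{x_2}{x_1+x_2}\,\pi(T,x_1),
\]
and this function is a smooth solution of \eqref{eq:HJB}. However, $\fu_{\mathcal M}(T,x)<\Phi(T,x)$ for every $T>0$, every $x\in\R_+^2$ and every admissible system $\mathcal M$.
\end{proposition}

\begin{proof}
Differentiation shows that $\pi_t=\frac12r^{3/2}\pi_{rr}>0$ for $t>0$. Thus $\pi(t,r)$ is the probability that the martingale $dR=R^{3/4}dW$, started at $r$, is absorbed at zero by time $t$. Let $U$ be the asserted function, and $\Psi=\|y\|_1U=y_1+y_2(1-\pi(t,y_1))$. Then
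\begin{equation}\label{eq:defect}
\|y\|_1\,(U_t-\cL_{a^s}U)=\frac{s\,y_2^2}{1+y_2}\,\pi_t(t,y_1)\ge0 .
\end{equation}
So $U$ solves \eqref{eq:HJB}, the only maximizer for $t>0$ is $s=0$, and $\fu\le U$ by Lemma \ref{lem:tools}(i).

Let $s:\R^2_+\to[0,1]$ be smooth and $\bb=a^{s(y)}(y)$. The rates of return $b_i=\bb_{ii}^{1/2}\bth_i$ satisfy $b_i\ge\bb_{ii}/2$ and $y_ib_i\le C(1+y_i)$. Hence $\sum_i(y_i-\log y_i)$ is a \textsc{Lyapunov} function, and $\bth$ is compatible with $\bb$. The localized change of measure with density $L$ gives
\begin{equation}\label{eq:neutral}
\|x\|_1\,\fu_\bb(T,x)=\E\big[Z_1(T)+Z_2(T);\ Z\text{ stays in }\R_+^2\text{ on }[0,T]\big],
\end{equation}
where $dZ_i=Z_i\,\bb_{ii}^{1/2}(Z)\,dW_i$ and $Z(0)=x$.

Take $s=s(y_2)$ equal to $1$ for $y_2\le1/k$ and to $0$ for $y_2\ge2/k$. Then $Z_2$ is autonomous with bounded volatility, so it is a strictly positive martingale. The process $Z_1$ is a copy of $R$, independent of $Z_2$, run with a clock that depends only on $Z_2$ and has speed in $[1,1+2/k]$. Conditioning on $Z_2$ in \eqref{eq:neutral} gives $\fu_\bb(T,x)\ge U((1+2/k)T,x)$. Letting $k\to\infty$, we obtain $\widehat\Phi\ge U$, and the three equalities follow from \eqref{eq:order}.

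Suppose that $\fu_{\mathcal M}(T,x)=U(T,x)$ for a system with covariance $a^{s(t)}(\fX(t))$. By \eqref{eq:defect},
\[
L(t)\,\Psi(T-t,\fX(t))+\int_0^tL(r)\,\frac{s(r)X_2(r)^2}{1+X_2(r)}\,\pi_t(T-r,X_1(r))\,dr
\]
is a nonnegative local martingale, hence a supermartingale. Its first term has the same expectation at times $0$ and $T$. So the integral vanishes, and $s=0$ almost everywhere on $[0,T]$. Therefore $\fu_{\mathcal M}(T,x)=\fu_{a^0}(T,x)$. For $\bb=a^0$, the coordinates in \eqref{eq:neutral} are independent copies of $R$, which gives
\[
\fu_{a^0}(T,x)=U(T,x)-\frac{x_1}{x_1+x_2}\,\pi(T,x_2)<U(T,x).
\]
This is a contradiction.
\end{proof}

\begin{remark}
Extend \eqref{eq:two} to the faces of the quadrant by replacing each negative power of a vanishing coordinate by $1$. With $b=(a^s)^{1/2}\bth$, the functions $y_i(a^s_{ii})^{1/2}$ and $y_ib_i$ are then continuous in $(s,y)$ up to the boundary and grow at most linearly. So the measurability, growth and semicontinuity conditions (2.9)--(2.11) of \cite{FK11} hold. The second assertion of \cite[Proposition 1]{FK11}, that these conditions guarantee attainment of $\Phi(T,x)$, therefore needs an additional hypothesis. Its first assertion, $\fu\ge\Phi>0$, is unaffected.
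\end{remark}

\appendix

\section{The Proof of Lemma \ref{lem:tools}}\label{app}

\begin{proof}
{\it (i)} It suffices to treat the horizon $T$. For $\Psi=\|y\|_1U$ and $a\in\cA(y)$,
\[
\Psi_t-\frac12\sum_{i,j}y_iy_ja_{ij}D^2_{ij}\Psi=\|y\|_1(U_t-\cL_aU)\ge0 .
\]
Use the rule $\Pi_i=(\partial_i\log\Psi)(T-t,\fX(t))$ on $[0,T]$, with initial wealth $\Psi(T,x)$. By \textsc{It\^o}'s formula, $Z(t)/\Psi(T-t,\fX(t))$ is nondecreasing in every admissible system. Hence $Z(T)\ge\Psi(0,\fX(T))\ge X(T)$.

\smallskip
{\it (ii)} Let $\psi\in C_c^\infty(\Rp)$ take values in $[0,1]$ and equal $1$ on $B_k$. By convexity, $\bb^k=\psi\bb+(1-\psi)g\ba$ takes values in $\cA$. An exploding path eventually avoids the support of $\psi$, and from then on follows the dynamics of $(\bth,g\ba)$, which do not explode. The Markov property at rational times thus shows that $\bth$ is compatible with $\bb^k$. Therefore $\widehat\Phi(t,y)\ge\fu_{\bb^k}(t,y)\ge\Q_y^\bb(\tau_k>t)$. Let $k\to\infty$.

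\smallskip
{\it (iii)} Stop $Y$ on leaving a ball $B_k$ that contains the support of $V_j$. \textsc{It\^o}'s formula gives
\[
(1+1/j)\,\fu_\bb(t,y)\ge\E_y^\bb\big[V_j(Y(t\wedge\tau_k))\big]\ge V_j(y)-t/j .
\]
Let $j\to\infty$.

\smallskip
{\it (iv)} Let $u^k(t,y)=\Q^\bb_y(\tau_k>t)$ and $V^k=V-\fu_\bb+u^k$, where $B_k$ contains both compact sets. The function $V^k$ is bounded on $[0,T]\times B_k$, equals $1$ at $t=0$, and vanishes on $\partial B_k$ for $t>0$. Since $\Q_x^{\tilde\bb}(\tau_k=T)=0$, \textsc{It\^o}'s formula gives
\[
\Q_x^{\tilde\bb}(\tau_k>T)-V^k(T,x)=\E_x^{\tilde\bb}\int_0^{T\wedge\tau_k}(\cL_{\tilde\bb}V^k-V^k_t)(T-t,Y(t))\,dt .
\]
The integrand is supported in a compact set independent of $k$, on which it converges uniformly to $\cL_{\tilde\bb}V-V_t$. Let $k\to\infty$.
\end{proof}

\end{document}
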